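# THE SMOOTHNESS NEEDED FOR ROOT-$n$ ESTIMATION FROM CROSS-PARTIAL DATA ON FIXED DESIGNS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Noisy data on a function and on enough of its cross-partial derivatives permit estimation at the root-$n$ rate. We determine how smooth the function must be for some non-random design to deliver that rate uniformly. Errors are Gaussian, each variable is differentiated at most once, and the observed family is hierarchical. Observed derivatives of order $i$ have Hölder smoothness $t_i>0$, where $0\le t_{i-1}-t_i\le1$. Let $q$ be the lowest order of derivatives at which the variance series of Hall and Yatchew converges. Then a root-$n$ design exists if and only if $1/t_1+\dots+1/t_q\le2$. For a bivariate function of smoothness $s>2$, observed with its gradient and cross-partial, the threshold is $s=2+2^{-1/2}$. When all cross-partials up to a given order are observed, we also find the exact exponent of the best fixed-design rate, for two natural choices of the $t_i$. Every fixed design can be worse than a random one by a power of $n$.

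**KEYWORDS.** Derivative data, minimax lower bound, mixed partial derivative, nonparametric regression, optimal design, sparse grid.

**SHORT TITLE.** Cross-partials on fixed designs.

## 1. INTRODUCTION

Derivative data can remove the curse of dimensionality. Hall and Yatchew (2007) showed that a function of $p$ variables is root-$n$ estimable if all its first-order own- and cross-partials are observed at uniformly distributed random points. These derivatives need only be bounded. Hall and Yatchew (2010) treated general derivative families on a regular grid. They expressed the variance of a cosine-series estimator as a series depending on the family, and obtained the root-$n$ rate when that series converges. On the grid, however, they required the Fourier coefficients of each observed derivative to decay with an exponent exceeding $p/2$, and they noted that bias may dominate variance.

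We ask how far such a smoothness requirement can be lowered if both the estimator and the $n$ design points may be chosen freely. Smoothness will be measured on the Hölder scale.

A bivariate example shows what is at stake. Let $g$ have smoothness $s>2$, and suppose we wish to estimate
$$g(1,1)-g(1,0)-g(0,1)+g(0,0)=\int_0^1\!\!\int_0^1\frac{\partial^2g}{\partial x_1\partial x_2}$$
from data on the integrand. A square grid gives bias of order $n^{-(s-2)/2}$, which is small enough when $s\ge3$. Suppose instead that we place $N_2$ points on each of $N_1$ vertical lines. Integration along a line produces a function of $x_1$ with smoothness $s-1$, so the bias is of order $N_1^{-(s-1)}+N_2^{-(s-2)}$. With $N_1N_2=n$, this can be made $O(n^{-1/2})$ precisely when
$$\frac1{s-1}+\frac1{s-2}\le2,\qquad\text{that is,}\qquad s\ge2+2^{-1/2}.$$
We prove that this is the exact threshold for estimating the whole of $g$ from data on $g$, its gradient and its cross-partial. Below it, cross-partial data do not improve the order of the best attainable risk.

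Theorem 3.1 gives the corresponding threshold for every hierarchical family of cross-partials, in every dimension. Theorem 3.2 gives the exact exponent of the best rate, on either side of the threshold, for complete families and two smoothness classes. For example, let $p=3$ and let the eight observed functions be Hölder continuous with exponent $\frac12$. A random design gives mean integrated squared error $O(n^{-1})$, whereas the best fixed design gives $n^{-12/13+o(1)}$.

The closest lower bounds that we know are those of Dai and Chien (2017) and Dai (2022). They concern first-order partials in tensor-product spaces, where lattice and random designs were found to give the same rates. We know of no earlier optimisation over all fixed designs for cross-partial data.

That randomisation helps in numerical integration goes back to Bakhvalov (1959), whose deterministic lower bound uses an integrand vanishing at the nodes. That construction does not suffice here. Several cross-partials of one smooth function must be hidden together, its lower derivatives must not become more visible, and the design may cluster along lines or planes. Theorem 4.1, our main tool, meets these requirements.

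Our upper bounds use the tensor decomposition of Smolyak (1963), with observations allocated among levels in the spirit of Heinrich and Sindambiwe (1999). The lower bounds use Assouad's method and, in part, disjoint bumps as in Stone (1982). The idea of separating a small set into parts that are short in different directions is familiar from Alberti, Csörnyei and Preiss (2005).

Section 2 describes the model and Section 3 states the rates. Section 4 gives the two constructions on which they rest, and Section 5 treats particular cases. Proofs are in the appendices.

We identify a $p$-vector $\beta$ of zeros and ones with a subset of $\{1,\dots,p\}$, of size $|\beta|$. For a nonnegative vector $k$, put $k(\beta)=\sum_{l\in\beta}k_l$, $|k|=\sum_lk_l$ and $k^*=\max_lk_l$. Write $j^\beta=\prod_{l\in\beta}j_l$. The norm of $L_2(\mathcal R)$, where $\mathcal R=[0,1]^p$, is $\|\cdot\|$. Positive constants $c$ and $C$ may change from line to line, and never depend on $n$ or the design.

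## 2. MODEL

Let $B$ be a family of subsets of $\{1,\dots,p\}$, and let $m\ge1$ be the size of its largest member. We assume throughout that $B$ is *hierarchical*: it contains every subset of each of its members. Put $g^\beta=(\prod_{l\in\beta}\partial/\partial x_l)\,g$. We observe
$$Y_{\beta i}=g^\beta(X_i)+\varepsilon_{\beta i},\qquad\beta\in B,\quad1\le i\le n.\tag{2.1}$$
The errors are independent $N(0,\sigma_\beta^2)$, with $\sigma_\beta>0$. The design $X=(X_1,\dots,X_n)$ consists of non-random points of $\mathcal R$, which may be repeated. Normality is used only for the lower bounds.

For $a>0$, let $\|f\|_{(a)}$ be the Hölder norm. It is the maximum of the supremum norms of the partial derivatives of order less than $a$, and of the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. Fix numbers satisfying
$$t_0\ge t_1\ge\dots\ge t_m>0,\qquad t_{i-1}-t_i\le1.\tag{2.2}$$
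Let $\mathcal G$ be the class of $g$ such that $\|g^\beta\|_{(t_{|\beta|})}\le1$ for all $\beta\in B$. Define
$$s=m+t_m,\qquad K=\lceil t_0\rceil,\qquad\kappa_i=\frac1{t_1}+\dots+\frac1{t_i},\qquad\kappa_0=0.$$
The two extremes of (2.2) are of most interest:

(I) $t_i=s-i$. Here $\mathcal G$ is the ordinary Hölder ball of smoothness $s>m$.

(II) $t_i=t$. Here every observed derivative has the same smoothness $t$.

The minimax risks for a given design, and for the best fixed design, are
$$R(X)=\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|^2,\qquad R_n^*=\inf_XR(X).$$

## 3. OPTIMAL RATES FOR FIXED DESIGNS

*3.1. The critical order.* For $0\le i\le m$ define
$$\Lambda_i(j)=\sum_{\beta\in B,\ |\beta|\le i}(j^\beta)^2,\qquad V_i(r)=\sum_{j\in\{0,\dots,r\}^p}\Lambda_i(j)^{-1}.$$
The variance at (5.3) of Hall and Yatchew (2010), with frequency cut-off $r$, is of order $V_m(r)/n$. Call $B$ *summable* if $V_m(\infty)<\infty$. Its *critical order* $q$ is then the least $i$ for which $V_i(\infty)<\infty$. Clearly $q\ge1$.

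**Lemma 3.1.** *Fix $i$. Suppose that for every nonzero $k\in[0,\infty)^p$ there is $\beta\in B$ with $|\beta|\le i$ and $2k(\beta)>|k|$. Then $V_i(\infty)<\infty$, and $\beta$ can be chosen so that $2k(\beta)\ge(1+\rho)|k|$, where $\rho>0$ does not depend on $k$. Otherwise $V_i(r)\ge c\log r$ for $r\ge2$.*

We call $B=\{\beta:|\beta|\le m\}$ the *complete family of order $m$*. By the lemma it is summable if and only if $m>p/2$, and then $q=\lfloor p/2\rfloor+1$.

*3.2. The threshold for root-$n$ consistency.*

**Theorem 3.1.** *Assume the model of Section 2. If $B$ is summable and its critical order satisfies*
$$\frac1{t_1}+\dots+\frac1{t_q}\le2,\tag{3.1}$$
*then $R_n^*\asymp n^{-1}$. In every other case, $R_n^*\ge c\,n^{-1}\log n$ for all large $n$.*

Thus the harmonic mean of $t_1,\dots,t_q$ must be at least $q/2$. Equality is allowed, and costs no logarithmic factor.

*3.3. Exact exponents.* When (3.1) fails, the loss may be a power of $n$. For each $i\in\{1,\dots,m\}$ with $\kappa_i>2$, put
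$$w_i=\frac{(\kappa_i-2)s}{\kappa_is-2i+2},\qquad d_i=(p-2i+2)\,w_i.\tag{3.2}$$
Since $s>m$, we have $0<w_i<1$. Put $d_i=0$ if $\kappa_i\le2$.

**Theorem 3.2.** *Let $B$ be the complete family of order $m$, where $1\le m\le p$, and let $\mathcal G$ be of type (I) or (II). Then*
$$R_n^*=n^{-2s/(2s+d)+o(1)},\qquad d=\max\{0,\ p-2m,\ d_1,\dots,d_m\}.$$

The number $d$ acts as a nonparametric dimension. The term $p-2m$ is due to noise alone. The term $d_i$ arises from functions whose derivatives of order below $i$ are lost in the noise, and whose higher cross-partials almost vanish at the design points.

*3.4. Comparison with random and regular designs.* The next result places the two usual designs on the same scale. Its upper bounds adapt the arguments of Hall and Yatchew (2007, 2010). The regular grid consists of the $n=\mu^p$ points with coordinates $(i-\frac12)/\mu$, $1\le i\le\mu$.

**Proposition 3.1.** *Let $B$ be summable.*

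*(a) If the $X_i$ are independent and uniform on $\mathcal R$, and independent of the errors, then some estimator has $\sup_{g\in\mathcal G}E\|\hat g-g\|^2=O(n^{-1})$. Here the expectation includes the design.*

*(b) On the regular grid, $R(X)\le CV_i(n)/n$ whenever $t_i\ge p/2$. In particular, $R(X)=O(n^{-1})$ if $t_q\ge p/2$. If $t_q<p/2$, then $R(X)\ge c\,n^{-1}\log n$ for large $n$.*

Part (a) does not conflict with Theorem 3.1, because the least favourable functions depend on the realised design.

## 4. TWO CONSTRUCTIONS

*4.1. Designs and estimators.* For an integer $k\ge1$, call the multiples of $1/(K2^k)$ in $[0,1]$ the nodes of level $k$. Let $P_kf$ interpolate $f$ at these nodes by a polynomial of degree $K$ on each dyadic interval of length $2^{-k}$. Level 0 has the single node 0, with $P_0f=f(0)$. Put $P_{-1}=0$. For a vector $k$ of nonnegative integers define
$$\Delta_k=\bigotimes_{l=1}^p(P_{k_l}-P_{k_l-1}).$$
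For continuous $g$, the sum $\sum_{k^*\le r}\Delta_kg$ converges uniformly to $g$ as $r\to\infty$. We estimate each $\Delta_kg$ from its own part of the design.

In one dimension,
$$(P_k-P_{k-1})f=\sum_z\lambda_z(f)\,\psi_z,\qquad\lambda_z(f)=f(z)-P_{k-1}f(z).$$
Here $z$ ranges over the nodes of level $k$, and the Lagrange functions satisfy $\sum_z|\psi_z|\le C$. If $k\ge1$ then $\lambda_z$ annihilates constants. Hence $\lambda_z(f)=\int\xi_zf'$, where $|\xi_z|\le C$ and $\xi_z$ is supported in an interval of length $2^{1-k}$. Given an integer $e\ge k$, we approximate $\lambda_z$ by
$$\tilde\lambda_z(f)=\int\xi_z\,P_e(f'),$$
which uses only the values of $f'$ at the nodes of level $e$.

To estimate $\Delta_kg$ from data on $g^\beta$, replace $\lambda$ by $\tilde\lambda$ in the coordinates belonging to $\beta$, allowing a different $e$ in each. The result involves only values of $g^\beta$ on a product grid. Replace those values by averages of replicated observations.

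**Lemma 4.1.** *The following hold uniformly in $g\in\mathcal G$ and $k$.*

*(a) For each $\gamma\in B$, $\ \|\Delta_kg\|_\infty\le C\,2^{-k(\gamma)-t_{|\gamma|}k^*}$.*

*(b) Let $\beta=\{l_1,\dots,l_b\}\in B$. For $1\le i\le b$, suppose that $k_{l_i}\ge1$, let $e_i\ge k_{l_i}$ be real, and let $\gamma_i\in B$ contain $l_1,\dots,l_i$. Suppose that*
$$e_1+\dots+e_b+|k|-k(\beta)\le\log_2n_k.\tag{4.1}$$
*Then there are a design of at most $Cn_k$ points and an estimator of $\Delta_kg$ whose root mean squared error, at every $x\in\mathcal R$, is at most*
$$C\Big\{n_k^{-1/2}\,2^{|k|/2-k(\beta)}+\sum_{i=1}^b2^{-k(\gamma_i)-t_{|\gamma_i|}e_i}\Big\}.\tag{4.2}$$

*4.2. Hiding cross-partials from an arbitrary design.* Let $\mathcal C$ be the class of infinitely differentiable $f$ on $\mathbb R^p$ such that, for each $l$, $f(x)=0$ when $x_l\le-1$ and $\partial f/\partial x_l=0$ when $x_l\ge2$. In the next theorem $q$ need not be the critical order, and norms are taken over $\mathbb R^p$.

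**Theorem 4.1.** *Assume (2.2). Let $q\in\{1,\dots,m\}$, let $J\ge1$ be an integer, and let $A,M\ge1$. Let $X\subset\mathbb R^p$ have at most $A^{\kappa_q}M^{-q}$ points. Given $h\in\mathcal C$, let $H$ bound all its partial derivatives of order at most $p+K$. Then there is $f\in\mathcal C$ such that, for all $\beta\subset\{1,\dots,p\}$:*

*(a) $|f-h|\le CH/M$ and $|f^\beta|\le|h^\beta|+CH/M$ everywhere;*

*(b) $|f^\beta|\le CHM^{-J}$ on $X$, if $|\beta|\ge q$;*

*(c) $\|f^\beta\|_{(t_{|\beta|})}\le CHA$, if $|\beta|\le m$.*

*The constant $C$ depends only on $p$, $J$ and the $t_i$.*

The proof covers each $q$-dimensional coordinate projection of $X$ by small parallelepipeds, with sides of order $A^{-1/t_1},\dots,A^{-1/t_q}$, and suppresses the corresponding cross-partial there. The parallelepipeds are oblique to all the axes. As a result, their most rapid variation is tamed by integration in any one coordinate. Axis-parallel lines that meet the cover in too long a set are passed to a lower-dimensional projection and treated there.

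## 5. PARTICULAR CASES

*5.1. Bivariate functions.* Take $p=m=2$, the largest family simulated by Hall and Yatchew (2010), and class (I). Here $q=2$, $t_1>1$ and $V_1(n)\asymp\log n$. Theorem 3.1 and Proposition 3.1(b) give
$$R_n^*\asymp\begin{cases}n^{-1}\log n&\text{if }2<s<2+2^{-1/2},\\ n^{-1}&\text{if }s\ge2+2^{-1/2}.\end{cases}$$
The first rate is attained without using the cross-partial data.

*5.2. Trivariate functions.* Take $p=m=3$ and class (II), with $0<t<1$. Then $s=3+t$, $d_1=3\max(1-2t,0)$, $d_2=(1-t)(3+t)/3$ and $d_3<0$. Hence
$$R_n^*=n^{-\tau+o(1)},\qquad\tau=\min\Big\{\frac6{7-t},\ \frac{6+2t}{9-4t}\Big\}<1.$$
At $t=\frac12$ we obtain $\tau=12/13$. Since $\kappa_1=2$ there, first derivatives can still be integrated along lines at the root-$n$ rate. The loss is due to the cross-partials.

Similarly, the complete family of order 2, with $p=3$, class (I) and $s=5/2$, gives $R_n^*=n^{-14/15+o(1)}$. In both examples a random design attains $n^{-1}$.

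*5.3. General dimension.* Let $q=\lfloor p/2\rfloor+1$, and let $s_q>q$ solve $\sum_{i=1}^q(s-i)^{-1}=2$. Comparison with an integral shows that $0\le s_q-q/(1-e^{-2})\le1$, so $s_q/p\to0.578\ldots$ as $p\to\infty$. Table 1 collects the conditions for root-$n$ consistency.

| Complete family and class | Uniform random design | Best fixed design | Regular grid |
|---|---|---|---|
| $p=m=2$, (I) | $s>2$ | $s\ge2+2^{-1/2}$ | $s\ge3$ |
| $m=q$, (I) | $s>q$ | $s\ge s_q$ | $s\ge q+p/2$ |
| $m=p$, (II) | $t>0$ | $t\ge q/2$ | $t\ge p/2$ |

**TABLE 1. Smoothness giving root-$n$ consistency.** The random design succeeds throughout the range allowed by the model. The other conditions are necessary and sufficient.

In the last row, the grid requirement $p/2$ can be roughly halved in high dimensions by a better fixed design, and cannot be reduced further.

## A. APPENDICES

*A.1. Proof of Lemma 3.1.* For a vector $k$ of nonnegative integers, consider the block of $j$ with $j_l=0$ if $k_l=0$, and $2^{k_l-1}\le j_l<2^{k_l}$ otherwise. As $B$ is hierarchical, the block contributes to $V_i(\infty)$ an amount of exact order
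$$2^{|k|-2\max k(\beta)},$$
the maximum being over $\beta\in B$ with $|\beta|\le i$.

If the stated condition holds, compactness of $\{k\ge0:|k|=1\}$ provides $\rho$, and the contributions are summable. Otherwise the cone of $k\ge0$ satisfying $2k(\beta)\le|k|$ for all these $\beta$ contains a nonzero vector. Being a rational polyhedral cone, it contains a nonzero integer vector. Each multiple of that vector gives a block contributing at least $c$. The number of these blocks within $\{0,\dots,r\}^p$ is of order $\log r$. ∎

*A.2. Proof of Lemma 4.1.* For $0<a\le K$, the definitions and Taylor's theorem give the univariate bounds
$$|\lambda_z(f)|\le C\|f\|_\infty,\qquad|\lambda_z(f)|\le C2^{-ka}\|f\|_{(a)}.\tag{A.1}$$
For $k\ge1$ they also give
$$|\lambda_z(f)|+|\tilde\lambda_z(f)|\le C2^{-k}\|f'\|_\infty,\qquad|\lambda_z(f)|\le C2^{-k-ka}\|f'\|_{(a)},\tag{A.2}$$
$$|(\lambda_z-\tilde\lambda_z)(f)|\le C2^{-k-ea}\|f'\|_{(a)}.\tag{A.3}$$
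Each functional integrates $f$ or $f'$ against a finite measure. In a tensor product we may therefore use a Hölder bound in one coordinate and supremum bounds in the rest.

We may delete from $\gamma$ and $\gamma_i$ all coordinates with $k_l=0$, since by (2.2) this only strengthens the claims. For (a), use (A.2) in the coordinates of $\gamma$ and (A.1) in the others. Take the Hölder bound in a coordinate where $k_l=k^*$.

For (b), round the $e_i$ up to integers. Write $\lambda_i$ and $\tilde\lambda_i$ for the functionals in coordinate $l_i$. Then
$$\bigotimes_{i=1}^b\lambda_i-\bigotimes_{i=1}^b\tilde\lambda_i=\sum_{i=1}^b\tilde\lambda_1\otimes\dots\otimes\tilde\lambda_{i-1}\otimes(\lambda_i-\tilde\lambda_i)\otimes\lambda_{i+1}\otimes\dots\otimes\lambda_b.$$
The $i$th term requires derivatives only in coordinates $l_1,\dots,l_i$. Use (A.3) in coordinate $l_i$, the first bound of (A.2) in the rest of $\gamma_i$, and the first bound of (A.1) elsewhere. This bounds the bias of each coefficient by a constant multiple of the sum in (4.2).

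The product grid has $N\asymp2^{\sum e_i+|k|-k(\beta)}$ points. Observe each of them $\lceil n_k/N\rceil$ times. By (4.1), this uses at most $Cn_k$ observations. Each estimated coefficient combines $O(2^{\sum e_i-k(\beta)})$ independent averages, with weights $O(2^{-\sum e_i})$. Its variance is therefore at most
$$C\,2^{-\sum e_i-k(\beta)}N/n_k\le C\,2^{|k|-2k(\beta)}/n_k.$$
Since $\sum_z|\psi_z|\le C$, (4.2) follows. ∎

*A.3. Proof of the upper bound in Theorem 3.1.* For each $k$, use Lemma 3.1 to choose $\beta=\{l_1,\dots,l_b\}\in B$ with $b\le q$ and $2k(\beta)\ge(1+\rho)|k|$. Deleting and reordering coordinates, we may assume that $k_{l_1}\ge\dots\ge k_{l_b}\ge1$. For $0\le i\le b$ put $\gamma_i=\{l_1,\dots,l_i\}$ and $c_i=k(\gamma_i)$. Define
$$L=\tfrac12\log_2n+\tfrac14\rho|k|,\qquad n_k=n\,2^{-\rho|k|/2}.$$

If $c_i+t_ik^*\ge L$ for some $i$, estimate $\Delta_kg$ by zero. By Lemma 4.1(a), the error is $O(2^{-L})$.

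Otherwise take $e_i=(L-c_i)/t_i>k^*$, so that (4.2) is $O(2^{-L})$. It remains to check (4.1), which is trivial if $k=0$. We have $c_i\ge ic_b/b$, and $1/t_i$ is nondecreasing. Chebyshev's sum inequality therefore gives $\sum_{i=1}^bc_i/t_i\ge\kappa_bc_b/2$. Since $L>c_b$ and $\kappa_b\le2$,
$$\sum_{i=1}^be_i\le\kappa_b(L-c_b/2)\le2L-c_b.$$
The left side of (4.1) is thus at most $2L+|k|-2c_b\le2L-\rho|k|=\log_2n_k$, as required.

The combined design has at most $C\sum_kn_k\le Cn$ points. By Minkowski's inequality, the sum of the estimators has root mean squared error at most $Cn^{-1/2}\sum_k2^{-\rho|k|/4}\le Cn^{-1/2}$ at every $x$. Finally, replace $n$ by a small constant multiple of $n$. ∎

*A.4. Proof of the upper bound in Theorem 3.2.* Put $\ell=(\log_2n)/(2s+d)$, $L=s\ell$ and $n_k=n$. Given $k$, order the coordinates so that $k_{l_1}\ge\dots\ge k_{l_p}$. Let $\beta_i=\{l_1,\dots,l_i\}$, $c_i=k(\beta_i)$ and $w=|k|/(p\ell)$. Then $c_i\ge iw\ell$ and $k^*\ge w\ell$.

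Estimate $\Delta_kg$ by zero if $c_i+t_ik^*\ge L$ for some $0\le i\le m$. Each such term is at most $C\min(2^{-L},2^{-t_0k^*})$, so together they contribute $O(L^p2^{-L})$. There remain $O(L^p)$ values of $k$. Each has $w<1$, because $sw\ell\le c_m+t_mk^*<L$.

For such a $k$, let $b$ be the least integer $i\ge0$ with $(p-2i)w\le d$. Then $b\le m$. Apply Lemma 4.1(b) with $\beta=\beta_b$, deleting any coordinates where $k_l=0$. Take $\gamma_i=\beta_i$ for class (I) and $\gamma_i=\beta_m$ for class (II), and put $e_i=\{L-k(\gamma_i)\}/t_{|\gamma_i|}$. In both cases
$$k^*<e_i\le\ell\{w+s(1-w)/t_i\}.$$
Since $|k|-2c_b\le(p-2b)w\ell\le d\ell$, the quantity (4.2) is $O(2^{-L})$. Condition (4.1) holds provided that
$$pw+\kappa_bs(1-w)\le2s+d.\tag{A.4}$$

If $\kappa_b\le2$, then (A.4) follows from $pw\le d+2bw\le d+2sw$.

If $\kappa_b>2$, minimality of $b$ gives $(p-2b+2)w>d\ge0$. Put $w'=d/(p-2b+2)$, so that $w_b\le w'<w$. With $w'$ in place of $w$, (A.4) is equivalent to $w'\ge w_b$. With 1 in place of $w$, it reads $p\le2s+d$, which holds since $d\ge p-2m$. By linearity it holds at $w$.

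We have used $O(n\log^pn)$ points and obtained root mean squared error $O(n^{-s/(2s+d)}\log^pn)$. Rescaling $n$ completes the proof. ∎

*A.5. Proof of Theorem 4.1.* Put $N_0=1$, $N_i=A^{1/t_i}$ for $1\le i\le q$, and $N_i=N_q$ for $q<i\le p$. This sequence is nondecreasing, and $M^q\,\#X\le N_1\cdots N_q$.

*Step 1: exceptional sets.* Let $v_i=(1^{i-1},2^{i-1},\dots,p^{i-1})$, and let $\pi_I$ denote projection onto the coordinates in $I$. By Vandermonde's formula, $\pi_Iv_1,\dots,\pi_Iv_{|I|}$ form a basis of $\mathbb R^I$. For nonempty $I$ define
$$Q_I=\Big\{\sum_{i\le|I|}y_iN_i^{-1}\pi_Iv_i:\ |y_i|\le1\Big\}.$$
This set is convex and symmetric, and has volume at most $C/(N_1\cdots N_{|I|})$. Moreover $Q_I\subset\pi_IQ_{I\cup l}$ for $l\notin I$.

Define compact sets $E_I\subset\mathbb R^I$ and $E_I^+=E_I+2JQ_I$, for $1\le|I|\le q$, by downward induction. If $|I|=q$, let $E_I=\pi_IX$. If $|I|<q$, let $E_I$ consist of those $y$ such that, for some $l\notin I$, the section of $E_{I\cup l}^+$ above $y$ has length at least $1/M$. This set is compact, because the lengths of sections of a compact set are upper semicontinuous.

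We claim that, for each fixed $a>0$,
$$\operatorname{vol}(E_I+aQ_I)\le C_aM^{-|I|}.\tag{A.5}$$
For $|I|=q$ this follows from the bound on $\#X$. For $|I|<q$, take $y\in E_I$, with its associated $l$, and $z\in aQ_I$. Lift $z$ to a point of $aQ_{I\cup l}$. The section of $E_{I\cup l}^++aQ_{I\cup l}$ above $y+z$ then contains a translate of the section of $E_{I\cup l}^+$ above $y$, and so has length at least $1/M$. By Fubini's theorem,
$$\operatorname{vol}(E_I+aQ_I)\le M\sum_{l\notin I}\operatorname{vol}\{E_{I\cup l}+(2J+a)Q_{I\cup l}\}.$$
This proves (A.5) by induction.

*Step 2: nested cut-offs.* Take a smooth probability density supported in $Q_I$, whose shape in the coordinates $y_i$ is fixed. For $1\le r\le J$, let $G_{I,r}$ be its convolution with the indicator of $E_I+\{2(J-r)+1\}Q_I$. Then $0\le G_{I,r}\le1$, with $G_{I,r}=1$ on $E_I$ and $G_{I,r}=0$ off $E_I^+$. Also, for $r\ge2$,
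$$G_{I,r}(x)\ne0\quad\text{implies}\quad G_{I,r-1}(x)=1.\tag{A.6}$$
Regard these as functions on $\mathbb R^p$, and put $G_{I,r}=0$ if $I$ is empty or $|I|>q$. For all $I$ and all $l\notin I$,
$$(1-G_{I,r})\int G_{I\cup l,r}\,dx_l\le C/M.\tag{A.7}$$
For empty $I$ this follows from (A.5). For $1\le|I|<q$ it follows from the definition of $E_I$. For $|I|\ge q$ it is trivial.

Let $D_i$ be $N_i^{-1}$ times the derivative in direction $v_i$. Any product of at most $K$ of the $D_i$, applied to $G_{I,r}$, is bounded by $C$. Indeed, on functions of $\pi_Ix$ we have $D_i=\partial/\partial y_i$ for $i\le|I|$. For $i>|I|$, $D_i$ acts as a combination of $D_1,\dots,D_{|I|}$ with bounded coefficients, since $N_i\ge N_{|I|}$.

*Step 3: a correction operator.* Fix $r$ and omit it from the notation. Put
$$F_\beta=\prod_{I\subset\beta}(1-G_I),\qquad W_S=\sum_{\beta\subset S}(-1)^{|S|-|\beta|}F_\beta.$$
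Then $W_S$ depends only on the coordinates in $S$, and $\sum_{S\subset\beta}W_S=F_\beta$. For nonempty $S$, $W_S(x)=0$ unless $G_I(x)\ne0$ for some $I\subset S$. If $l\notin\beta$ then
$$|F_{\beta\cup l}-F_\beta|\le\sum_{I\subset\beta}(1-G_I)\,G_{I\cup l}.$$
Pairing $\beta$ with $\beta\cup l$ in the definition of $W_S$, and using (A.7), we obtain
$$\int|W_S|\,dx_l\le C/M\qquad\text{for each }l\in S.\tag{A.8}$$

Let $\mathcal I_S$ integrate from $-1$ to $x_l$ in each coordinate $l\in S$. For $u\in\mathcal C$ define
$$Tu=\sum_{S\subset\{1,\dots,p\}}\mathcal I_S(W_S\,u^S).$$
Differentiation in a coordinate of $S$ removes an integral, and differentiation in any other coordinate acts only on $u^S$. Therefore
$$(Tu)^\beta=F_\beta\,u^\beta+\sum_{S\not\subset\beta}\mathcal I_{S\setminus\beta}(W_S\,u^{S\cup\beta}).\tag{A.9}$$
The cases $|\beta|\le1$ show that $Tu\in\mathcal C$. Each integrand vanishes unless the variables of integration lie in $[-1,2]$. By (A.8), the term indexed by $S$ is thus at most
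$$(C/M)\sup\{|u^{S\cup\beta}(x)|:\ W_S(x)\ne0\}\tag{A.10}$$
in absolute value.

*Step 4: iteration.* Restore the index $r$. Put $f_0=h$, $f_r=T_rf_{r-1}$ and $f=f_J$, and let
$$\delta_r=\max_\beta\|f_r^\beta-F_{\beta,r}\,f_{r-1}^\beta\|_\infty.$$
By (A.9) and (A.10), $\delta_1\le CH/M$.

Suppose that $r\ge2$, that $S$ is nonempty and that $W_{S,r}(x)\ne0$. By (A.6), $G_{I,r-1}(x)=1$ for some $I\subset S$. Hence $F_{S\cup\beta,r-1}(x)=0$, and so $|f_{r-1}^{S\cup\beta}(x)|\le\delta_{r-1}$. Now (A.10) gives $\delta_r\le C\delta_{r-1}/M$. It follows that $\delta_r\le CHM^{-r}$ for $1\le r\le J$.

Part (a) follows, because $0\le F_{\beta,r}\le1$ and $F_{\emptyset,r}=1$. Part (b) follows, because $F_{\beta,J}=0$ on $X$ when $|\beta|\ge q$.

*Step 5: smoothness.* Let $[u]$ be the maximum of $\|Du^\beta\|_\infty$ over all $\beta\subset\{1,\dots,p\}$ and all products $D$ of at most $K$ of the $D_i$, including the empty product. Then $[h]\le CH$. The integrals in (A.9) may be started at $-\infty$, so they commute with the $D_i$. Leibniz's rule and Step 2 give $[T_ru]\le C[u]$. Hence $[f]\le CH$.

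We claim that if $0<a\le K$, $b=|\beta|$, and $D$ has at most $K-\lceil a\rceil$ factors, then
$$\|Df^\beta\|_{(a)}\le CH\max_{b\le i\le p}N_i^{\,a-(i-b)}.\tag{A.11}$$
The vectors $v_1,\dots,v_b$, together with the coordinate vectors outside $\beta$, form a basis of $\mathbb R^p$. Every first partial derivative of $Df^\beta$ is therefore a combination, with bounded coefficients, of the functions
$$Df^{\beta\cup l}\quad(l\notin\beta)\qquad\text{and}\qquad N_jD_jDf^\beta\quad(1\le j\le b).\tag{A.12}$$
If $a\le1$, this shows that $Df^\beta$ has Lipschitz constant at most $CHN_b$. As it is bounded by $CH$, its Hölder norm is at most $CHN_b^a$. If $a>1$, apply (A.11) inductively, with $a-1$ in place of $a$, to the functions $Df^{\beta\cup l}$ and $D_jDf^\beta$ in (A.12). Since $N_j\le N_i$ for $j\le b\le i$, the claim follows.

Finally, take $D$ to be the identity and $a=t_b$. By (2.2), $t_b-(i-b)\le t_{\min(i,q)}$ for all $i\ge b$. Each term in the maximum at (A.11) is therefore at most $A$. This proves (c). ∎

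*A.6. A form of Assouad's lemma.* Suppose that functions $u_1,\dots,u_\nu$ satisfy:

(i) $g_\theta=\sum_j\theta_ju_j\in\mathcal G$ for all $\theta\in\{0,1\}^\nu$;

(ii) $\|\sum_ja_ju_j\|^2\ge c_0\sum_ja_j^2\|u_j\|^2$ for all real $a_j$;

(iii) $\sum_{\beta\in B}\sum_{i=1}^nu_j^\beta(X_i)^2\le C_0$ for each $j$.

Then
$$R(X)\ge c\sum_j\|u_j\|^2,\tag{A.13}$$
where $c>0$ depends only on $c_0$, $C_0$ and the $\sigma_\beta$.

To see this, let $\hat\theta$ minimise $\|\hat g-g_\theta\|$. By the triangle inequality and (ii),
$$\|\hat g-g_\theta\|^2\ge\tfrac14c_0\sum_j\|u_j\|^2\,1(\hat\theta_j\ne\theta_j).$$
By (iii), changing one component of $\theta$ gives Kullback–Leibler divergence at most $C_1=C_0/(2\min\sigma_\beta^2)$. The two error probabilities of any test between such a pair sum to at least $\frac12e^{-C_1}$ (Tsybakov, 2009, Lemma 2.6). Averaging over $\theta$ gives (A.13).

*A.7. Proof of the lower bounds in Theorem 3.1.* The single constant function $u_1=n^{-1/2}$ shows that $R_n^*\ge c/n$ in all cases.

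Let $B$ be summable with $\kappa_q>2$, and let $X$ be any design. Choose $\eta>0$ such that $\kappa_q(\frac12-\eta)\ge1+q\eta$. Theorem 4.1 then applies with $A=n^{1/2-\eta}$, $M=n^\eta$ and $J=1$.

Let $\phi_j$ be the multiple of $\prod_l\cos(\pi j_lx_l)$ that has unit norm, for $j\in\{0,\dots,r\}^p$ and $r=\lfloor n^\zeta\rfloor$. Let $\chi$ be smooth, supported in $(-1,2)^p$, and equal to 1 near $\mathcal R$. Apply Theorem 4.1 to each $h=\chi\phi_j$, with $H=Cr^{p+K}$, and call the result $f_j$. Choose $\zeta>0$ so small that $r^pH/M\to0$, and put
$$u_j=\{n\Lambda_{q-1}(j)\}^{-1/2}f_j.$$

We check the conditions of Appendix A.6 for large $n$. Since $\Lambda_{q-1}\ge1$, part (c) bounds the Hölder norms of each $g_\theta$ by $Cr^pn^{-1/2}HA=Cr^pH/M$, which gives (i). By part (a), $\sum_j\|f_j-\phi_j\|^2\to0$. As the $\phi_j$ are orthonormal, this gives (ii), and $\|f_j\|\to1$ uniformly in $j$. Parts (a) and (b) show that $\sum_{\beta\in B}f_j^\beta(X_i)^2\le C\Lambda_{q-1}(j)$, which gives (iii).

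By (A.13), Lemma 3.1 and the minimality of $q$,
$$R(X)\ge c\,n^{-1}V_{q-1}(r)\ge c\,n^{-1}\log n,$$
uniformly in $X$. If $B$ is not summable, the same argument applies with $f_j=\phi_j$ and with $\Lambda_m$ in place of $\Lambda_{q-1}$. ∎

*A.8. Proof of the lower bound in Theorem 3.2.* The case $d=0$ is covered by Appendix A.7. Suppose that $d_i>0$, fix $w\in(0,w_i)$, and put
$$d'=(p-2i+2)w,\qquad N=n^{1/(2s+d')},\qquad\mu=\lceil N^w\rceil,\qquad A=c_1N^s\mu^{-s},$$
where $c_1$ is a small constant. Since $w<1$, $A\to\infty$. The inequality $w<w_i$ is equivalent to $\kappa_is(1-w)>2s+d'-pw$. Hence, for $M=n^\eta$ with $\eta>0$ small, and for large $n$,
$$2n\mu^{-p}\le A^{\kappa_i}M^{-i}.\tag{A.14}$$
Fix $J$ so large that $M^J\ge\mu^m$ for large $n$.

Divide $\mathcal R$ into $\mu^p$ equal cubes. At least half of them contain at most $2n\mu^{-p}$ design points in their interiors. Map each such cube onto $[-2,8]^p$ by dilation and translation, and then apply $z\mapsto\min(z,6-z)$ to each coordinate. Call the composite map $\Psi$.

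Let $h(x)=\prod_l\chi_0(x_l)$, where $\chi_0$ is smooth, vanishes on $(-\infty,-1]$ and equals 1 on $[2,\infty)$. By (A.14), Theorem 4.1 applies, with $q=i$, to $h$ and the images under $\Psi$ of the design points inside the cube. With the resulting $f$, put $u=N^{-s}f\circ\Psi$ on the cube and $u=0$ elsewhere.

The function $u$ vanishes near the boundary of the cube. It is smooth across the folds, because $f$ does not depend on $x_l$ when $x_l\ge2$. For large $n$, part (a) gives $f\ge\frac12$ on $[2,3]^p$, and so $\|u\|^2\ge cN^{-2s}\mu^{-p}$.

For $b=|\beta|\le m$ we have $b+t_b\le s$. Part (c) therefore gives
$$\|u^\beta\|_{(t_b)}\le CN^{-s}\mu^sA=Cc_1.$$
Folding affects Hölder constants only by a bounded factor, since the folds cut any segment into at most $p+1$ pieces. The functions $u$ for different cubes have disjoint supports. Thus conditions (i) and (ii) of Appendix A.6 hold if $c_1$ is small. By parts (a) and (b), the sum in (iii) is at most
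$$Cn\mu^{-p}N^{-2s}\big(\mu^{2i-2}+\mu^{2m}M^{-2J}\big)\le CN^{d'-(p-2i+2)w}=C.$$
Now (A.13) gives $R(X)\ge cN^{-2s}=c\,n^{-2s/(2s+d')}$, uniformly in $X$. Let $w$ increase to $w_i$, so that $d'\to d_i$.

Finally, suppose that $p>2m$. Use the same construction with $f=h$, $N=n^{1/(2s+p-2m)}$, $\mu=\lceil N\rceil$ and $u=c_1N^{-s}h\circ\Psi$. The sum in (iii) is at most $Cn\mu^{2m-p}N^{-2s}\le C$, and so $R(X)\ge c\,n^{-2s/(2s+p-2m)}$. ∎

*A.9. Proof of Proposition 3.1.* For each $j\in\{0,\dots,n\}^p$, choose $\beta\in B$ with $|\beta|\le i$ to maximise $j^\beta$. Then $(j^\beta)^2\ge c\Lambda_i(j)$. Let $\phi_{j\beta}$ be $\phi_j$ with cosines replaced by sines in the coordinates of $\beta$. Integration by parts, in which the boundary terms vanish, gives
$$\int_{\mathcal R}g\,\phi_j=(-\pi)^{-|\beta|}(j^\beta)^{-1}\int_{\mathcal R}g^\beta\phi_{j\beta}.\tag{A.15}$$
A summable family contains every first-order partial, by Lemma 3.1. Bessel's inequality then shows that the coefficients with $j^*>n$ have sum of squares $O(n^{-2})$. If each integral on the right of (A.15) is estimated with mean squared error $O(n^{-1})$, the series estimator therefore has risk at most $CV_i(n)/n$.

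For (a), take $i=m$ and use the sample mean of $Y_\beta\,\phi_{j\beta}(X)$. On the grid, interpolate the data on $g^\beta$ in each cell by a tensor-product polynomial, using a block of $(K+1)^p$ neighbouring points. Integrate the result against $\phi_{j\beta}$. Each observation receives weight $O(n^{-1})$, so the variance is $O(n^{-1})$. The bias is $O(\mu^{-t_i})$, which is $O(n^{-1/2})$ if $t_i\ge p/2$.

Now suppose that $t_q<p/2$. Put $\omega(z)=(2\pi\mu)^{-1}\sin(2\pi\mu z-\pi)$, so that $\omega=0$ and $\omega'=1$ at the grid coordinates. Define numbers $a_S$ by $\sum_{S\subset\beta}a_S=1(|\beta|<q)$ for all $\beta$. Then $a_\emptyset=1$, and $a_S=0$ for $0<|S|<q$. Let
$$f_j=\sum_Sa_S\,\phi_j^S\prod_{l\in S}\omega(x_l).$$
On the grid, $f_j^\beta=1(|\beta|<q)\,\phi_j^\beta$. For $j^*\le r$ and $H=r^{2p+K}$, we have $|f_j-\phi_j|\le CH/\mu$. If $|S|\ge q$ and $\beta\in B$, then $t_{|\beta|}-|S\setminus\beta|\le t_q$ by (2.2). Hence
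$$\|f_j^\beta\|_{(t_{|\beta|})}\le CH\mu^{t_q}.$$
Choose $\eta>0$ so that $\mu^{t_q}\le n^{1/2-\eta}$ and $\mu\ge n^\eta$. The argument of Appendix A.7 now applies to these $f_j$, and gives $R(X)\ge c\,n^{-1}\log n$. ∎
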